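# Distributed Lags and Dominance Solvability

Claude

*Autonomous unpublished manuscript*

In a dominance solvable game, play converges to equilibrium whatever distributed lag each player uses to forecast the others. We ask how much of the converse is true. For $N$ players with linear best replies, convergence under all fixed lags implies that the game becomes dominance solvable once its slopes are divided by $C\sqrt N$, where $C$ is an absolute constant. No factor of smaller order will serve, and the factor previously available was of order $N$. Similar results hold for price adjustment in $N$ markets and for players who merely mix two given forecasting rules. The proofs rest on a new plank theorem for the complex polydisc.

---

A theorem about learning is most persuasive when it assumes little about how people learn. Milgrom and Roberts (1991) proved that if iterated elimination of strongly dominated strategies leaves a single profile, then every process consistent with adaptive learning converges to it. Their Theorem 12 gives a concrete illustration. Each price in an economy is set by a market maker who observes the other prices through a fixed distributed lag of its own, and under gross substitutes prices converge however these lags are chosen.

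For the whole class of adaptive processes, the converse is easy. But the cycles that establish it use players who decide afresh at every date which past observations to believe, and a player with a fixed forecasting rule cannot do that. Suppose, then, that we know only that play converges under every assignment of fixed lags. How close must the game be to dominance solvability?

Comparisons between dominance and dynamic stability go back to Moulin (1984) and to the "eductive" stability of Guesnerie (1992). When best replies are linear, with slope matrix $A$, dominance solvability is governed by the Perron root $\rho(|A|)$ of the matrix of absolute slopes. The same number governs iterations with varying delays (Chazan and Miranker, 1969) and supplies a standard sufficient condition for stability under fixed ones (Bunimovich and Webb, 2013). The exact condition for fixed delays involves instead the structured singular value $\mu(A)$ of Doyle (1982); see Chen and Latchman (1995). The best general comparison known to us is the inequality $\rho(|A|)\le N\mu(A)$ of Rump (2003). For the real analogue of $\mu$, a factor of order $N$ is unavoidable (Rump, 1997), and Zhang (2026) obtained Rump's conjectured bound in that case from the plank theorem of Ball (1991).

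We show that the correct order for our question is $\sqrt N$. If $\rho(|A|)\ge C\sqrt N$, then some fixed lags reaching back only three periods sustain a cycle. Yet there are games with $\rho(|A|)$ of order $\sqrt N$, including typical games with random signs, in which all fixed lags lead to equilibrium. The same order appears if the players are confined to mixtures of any two distinct rules, and in the continuous-time price adjustment process of Milgrom and Roberts.

The main step is geometric. Ball (2001) showed that his plank theorem improves by a square root in complex Hilbert space. We prove that, up to a constant, the same improvement holds for the complex supremum norm. Nazarov (1998) had reached that conclusion under an additional Bessel-type hypothesis on the functionals, which the rows of a general slope matrix do not satisfy with a uniform constant.

Section 1 contains the model and the main theorem. Section 2 treats mixtures of two rules, Section 3 gives applications, and Section 4 discusses limitations. The plank theorem is proved in the Appendix.

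## 1. Formulation and Main Theorems

Let $A=(a_{nm})$ be a real $N\times N$ matrix with zero diagonal, $N\ge2$. In the game $\Gamma(A)$, player $n$ chooses $x_n\in[-1,1]$ and receives

$$\pi_n(x)=-\big(x_n-(Ax)_n\big)^2 .$$

The origin is an equilibrium. The game is *dominance solvable* if the origin is the only profile that survives iterated elimination of strongly dominated strategies. We write $|A|$ for the matrix $(|a_{nm}|)$, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its operator norm. By the Perron–Frobenius theorem there is a vector $v\ge0$ with

$$|A|v=\rho(|A|)\,v,\qquad \max_n v_n=1. \tag{1}$$

The first two lemmas are of a familiar kind.

**LEMMA 1.** *$\Gamma(A)$ is dominance solvable if and only if $\rho(|A|)<1$.*

*Proof.* If each player $m$ is confined to $[-r_m,r_m]$, then $(Ax)_n$ ranges over the symmetric interval of radius $(|A|r)_n$. Strategies in that interval are best replies, and a strategy outside it is strongly dominated by the nearer endpoint. So $k$ rounds of elimination leave intervals of radii $r^k$, where $r^0=\mathbf 1$ and $r^{k+1}=\min(\mathbf 1,|A|r^k)$. If $\rho(|A|)<1$, then $r^k\le|A|^k\mathbf 1\to0$. Otherwise $r^k\ge v$ for all $k$, by induction. ■

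A *lag distribution* is a finitely supported probability distribution on the positive integers. A player with lag distribution $G_n$ assigns probability $G_n(s)$ to a repetition of what the others did $s$ periods ago, and chooses the best reply. Thus, from an arbitrary history before date 0,

$$x_n(t)=P\Big(\sum_s G_n(s)\,(Ax(t-s))_n\Big),\qquad t\ge0, \tag{2}$$

where $P$ is the projection onto $[-1,1]$.

**DEFINITION.** $\Gamma(A)$ is *lag-stable* if $x(t)\to0$ for all lag distributions $G_1,\dots,G_N$ and all initial histories.

Sequences satisfying (2) are consistent with adaptive learning, so dominance solvable games are lag-stable. If the weights could change with the date, the converse would also hold. Indeed, when $\rho(|A|)\ge1$, let play cycle through the profiles $(\pm v_1,\dots,\pm v_N)$. The last $2^N$ dates include one with $(Ax)_n\ge v_n$ and one with $(Ax)_n\le-v_n$, and each of $\pm v_n$ is a best reply to some mixture of the two. Fixed weights impose a real restriction.

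**LEMMA 2.** *If $\|A\|<1$, then $\Gamma(A)$ is lag-stable.*

*Proof.* By convexity, $x_n(t)^2\le\sum_sG_n(s)(Ax(t-s))_n^2$. When this is summed over $0\le t\le T$, each date on the right receives total weight at most one. Summing also over $n$, with $L$ the longest lag, gives

$$\sum_{t=0}^T\|x(t)\|^2\le\|A\|^2\Big(LN+\sum_{t=0}^T\|x(t)\|^2\Big).$$

Hence $\sum_t\|x(t)\|^2<\infty$. ■

A fixed lag multiplies a sinusoid by a complex number of modulus at most one. This suggests the following quantity.

**DEFINITION.** $\mu(A)$ is the maximum of $\rho(ZA)$ over complex diagonal matrices $Z$ with entries $|z_n|\le1$.

To bound $\mu(A)$ from below, we must find a single pattern of oscillation to which all the players respond strongly, although their slopes may have conflicting signs. The next theorem provides one.

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. Let $f_j(x)=\sum_k f_{jk}x_k$, $j=1,\dots,J$, be linear functionals on $\mathbf C^m$ with $\sum_k|f_{jk}|=1$, and let $t_j>0$ with $\sum_jt_j=1$. Then some $x\in\mathbf C^m$ satisfies*

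$$|x_k|\le1\ \text{ for all }k,\qquad |f_j(x)|\ge c\sqrt{t_j}\ \text{ for all }j.$$

We defer the proof to the Appendix.

**COROLLARY 4.** *For every $N\times N$ matrix $A$, $\mu(A)\ge c\,\rho(|A|)/\sqrt N$.*

*Proof.* Assume $\rho=\rho(|A|)>0$, and let $V$ be the support of the vector $v$ in (1). Apply Theorem 3 with equal weights to the coefficients $f_{jk}=a_{jk}v_k/(\rho v_j)$, $j,k\in V$. Put $y_k=v_kx_k$ on $V$ and $y_k=0$ elsewhere, and let $\lambda=c\rho/\sqrt N$. For $j\in V$,

$$|(Ay)_j|=\rho v_j|f_j(x)|\ge\lambda v_j\ge\lambda|y_j|.$$

In particular $y\ne0$. Set $z_j=\lambda y_j/(Ay)_j$ on $V$ and $z_j=0$ elsewhere. Then $|z_j|\le1$ and $ZAy=\lambda y$. ■

From now on, $C=2/c$.

**THEOREM 5.** (i) *If $\rho(|A|)\ge C\sqrt N$, then there are lag distributions on $\{1,2,3\}$ for which (2) has a nonconstant solution of period three. Consequently, if $\Gamma(A)$ is lag-stable, then $\Gamma\big(A/(C\sqrt N)\big)$ is dominance solvable.*

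(ii) *For every $N$ and every $0\le r<\sqrt{(N-1)/2}$, there is a lag-stable game with $\rho(|A|)=r$. If $N$ is a power of two, the same holds for $0\le r<\sqrt{N-1}$.*

*Proof.* (i) Corollary 4 gives $\mu(A)\ge2$. Dividing a maximizing $Z$ by an eigenvalue of $ZA$ of largest modulus, we obtain numbers $|z_n|\le\frac12$ and a vector $y$ with $y_n=z_n(Ay)_n$ and $\max_n|y_n|=1$. Let $\omega=e^{2\pi i/3}$ and

$$G_n(s)=\tfrac13\big(1+2\operatorname{Re}(z_n\omega^s)\big),\qquad s=1,2,3.$$

These weights are nonnegative, sum to one, and satisfy $\sum_sG_n(s)\omega^{-s}=z_n$. So $x(t)=\operatorname{Re}(\omega^ty)$ solves (2). It has mean zero and does not vanish identically. The second assertion follows from Lemma 1.

(ii) We use the usual doubling construction of conference matrices:

$$W_1=(0),\qquad W_{2m}=\begin{pmatrix}W_m&W_m+I\\ W_m-I&-W_m\end{pmatrix}.$$

By induction, $W_m$ is skew-symmetric, has entries $\pm1$ off the diagonal, and satisfies $W_m^2=-(m-1)I$. Thus $\|W_m\|=\sqrt{m-1}$ and $\rho(|W_m|)=m-1$. Let $m$ be the largest power of two not exceeding $N$, so that $m-1\ge(N-1)/2$. Apply Lemma 2 to $rW_m/(m-1)$, bordered by zeros. ■

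The order $\sqrt N$ is not peculiar to these examples. Let the off-diagonal slopes be $\pm\theta/\sqrt N$ with independent fair signs and $0<\theta<\frac12$. Then $\|A\|\to2\theta$ in probability (Geman, 1980). So the game is lag-stable with probability tending to one, while $\rho(|A|)\sim\theta\sqrt N$.

## 2. Learning with Two Forecasting Rules

Milgrom and Roberts observe that their theory covers weighted averages of adaptive forecasts. We now suppose that only two lag distributions $G'\ne G''$ are available, and that player $n$ uses

$$G_n=g_nG'+(1-g_n)G'',\qquad 0\le g_n\le1. \tag{3}$$

Let $k$ be the shortest lag at which the two rules differ, and let $\Delta=|G'(k)-G''(k)|$. Write $\hat G(z)=\sum_sG(s)z^s$.

**DEFINITION.** The lags $G_1,\dots,G_N$ are *explosive* if $I-\operatorname{diag}(\hat G_n(z))A$ is singular for some $z$ with $|z|<1$.

In that case $z\ne0$, and for a null vector $y$ the sequence $\operatorname{Re}(z^{-t}y)$ solves (2) as long as it stays in the strategy sets. Arbitrarily small deviations then grow geometrically until they meet the boundary.

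**THEOREM 6.** *If $\rho(|A|)>2C\sqrt N/\Delta$, then some lags of the form (3) are explosive.*

*Proof.* Suppose none are. By Corollary 4, it suffices to deduce that $\mu(A)\le4/\Delta$.

Let $B=(\hat G'+\hat G'')/2$ and $D=\hat G'-\hat G''$. The lowest term of $D$ is $\pm\Delta z^k$. Fix complex numbers $|u_n|\le1$, and for $0\le\lambda<1$ define

$$\varphi_n(\zeta)=B(\lambda\zeta)+\tfrac14D(\lambda\zeta)\big(u_n\zeta^{-k}+\bar u_n\zeta^k\big),\qquad \Phi_\lambda(\zeta)=\det\big(I-\operatorname{diag}(\varphi_n(\zeta))A\big).$$

These are polynomials in $\zeta$. When $|\zeta|=1$, we have $\varphi_n(\zeta)=\hat G_n(\lambda\zeta)$ for the admissible weight $g_n=\frac12+\frac12\operatorname{Re}(u_n\zeta^{-k})$. So $\Phi_\lambda$ has no zero on the unit circle.

By the argument principle, the number of zeros inside the circle does not depend on $\lambda$. Since $\Phi_0\equiv1$, there are none, and in particular $\Phi_\lambda(0)\ne0$. But $\varphi_n(0)=\pm\Delta\lambda^ku_n/4$. Hence $I-ZA$ is nonsingular whenever all $|z_n|<\Delta/4$, which means that $\mu(A)\le4/\Delta$. ■

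The dependence on $N$ and $\Delta$ is jointly sharp. Let $G'$ be Cournot's rule, $G'(1)=1$, and let $G''$ move weight $\Delta$ to lag 2. For $N=2m$, with $m\ge2$ a power of two, take

$$A=\theta\begin{pmatrix}W_m&W_m\\-W_m&-W_m\end{pmatrix}.$$

Then $A^2=0$ and $\rho(|A|)=\sqrt{m-1}\,\|A\|$. For $|z|\le1$ we have $\operatorname{diag}(\hat G_n(z))=zI+E$ with $\|E\|\le2\Delta$, and

$$I-(zI+E)A=(I-EA)(I-zA).$$

This is nonsingular whenever $\rho(|A|)<\sqrt{m-1}/(2\Delta)$.

The example also shows that the players must be allowed to differ. Because $A$ is nilpotent, a lag distribution common to all players is never explosive, however large $\theta$ may be.

## 3. Applications

**EXAMPLE 1: COMPLEMENTS AND SUBSTITUTES.** Suppose that each row of $A$ is nonnegative ($\epsilon_n=1$) or nonpositive ($\epsilon_n=-1$), as in the linear Cournot and Bertrand models with substitute goods. If $\rho=\rho(|A|)\ge1$, choose lags on $\{1,2\}$ with $G_n(2)-G_n(1)=\epsilon_n/\rho$. Since $(Av)_n=\epsilon_n\rho v_n$, the sequence $(-1)^tv$ solves (2). In these games, therefore, lag-stability is equivalent to dominance solvability. A gap requires some player to treat one competitor's action as a complement and another's as a substitute.

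**EXAMPLE 2: SMOOTH GAMES.** Let the strategy sets be compact intervals, and let the payoffs be twice continuously differentiable with $\partial^2\pi_n/\partial x_n^2<0$. At an interior equilibrium, set $a_{nn}=0$ and

$$a_{nm}=-\frac{\partial^2\pi_n/\partial x_n\partial x_m}{\partial^2\pi_n/\partial x_n^2},\qquad m\ne n.$$

Near the equilibrium, the best reply to a distributed lag forecast solves

$$\sum_sG_n(s)\,\frac{\partial\pi_n}{\partial x_n}\big(x_n(t),x_{-n}(t-s)\big)=0.$$

By the implicit function theorem this defines a continuously differentiable map of finite histories, whose linearization is (2) without the projection. Explosive lags give it an eigenvalue outside the unit circle. So if the equilibrium is Lyapunov stable for all lags of the form (3), Theorem 6 yields $\rho(|A|)\le2C\sqrt N/\Delta$.

**EXAMPLE 3: GENERAL EQUILIBRIUM WITHOUT GROSS SUBSTITUTES.** Let there be $N$ goods besides the numeraire, with equilibrium prices $\bar p$. Suppose that excess demand is linear and that each good's excess demand decreases in its own price. Writing $y=p-\bar p\in\mathbf R^N$, we have

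$$q_n(p)=\kappa_n\big((Ay)_n-y_n\big),\qquad\kappa_n>0.$$

The process in Theorem 12 of Milgrom and Roberts is

$$\dot p_n(t)=\int_0^tq_n\big(p_n(t),p_{-n}(t-s)\big)\,dG_n(s)+(1-G_n(t))\,b_n. \tag{4}$$

Here $G_n$ is any distribution function on $[0,\infty)$, and the initial prices $p(0)$ and initial demand estimates $b$ are arbitrary.

**THEOREM 7.** (i) *If the solutions of (4) are bounded for all point masses $G_n$ and all initial conditions, then $\rho(|A|)\le\sqrt N/c$.*

(ii) *If $\|A\|<1$, every solution of (4) converges to $\bar p$, whatever the $G_n$. By the examples of Theorem 5, the order $\sqrt N$ in* (i) *is therefore sharp.*

*Proof.* (i) By Corollary 4, it suffices to rule out $\mu=\mu(A)>1$. The maximum defining $\mu$ is attained with all $|z_n|=1$ (Doyle, 1982). After a common rotation, we may assume that $\mu$ is an eigenvalue of $Z_0A$, where $Z_0=\operatorname{diag}(e^{-i\alpha_n})$ and $0\le\alpha_n<2\pi$.

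For $T$ a positive integer multiple of $2\pi$, let $G_n$ be the point mass at $\tau_n=T^2+\alpha_nT$, and put

$$Z(\beta)=\operatorname{diag}\Big(\frac{\kappa_ne^{-\beta\tau_n}}{\beta+\kappa_n}\Big).$$

As $T\to\infty$, $Z(i/T+\zeta/T^2)\to e^{-\zeta}Z_0$ locally uniformly in $\zeta$. The function $\det(I-e^{-\zeta}Z_0A)$ vanishes at $\zeta=\log\mu>0$ but not identically. By Hurwitz's theorem, for large $T$ the matrix $I-Z(\beta)A$ is singular at some $\beta$ with $\operatorname{Re}\beta>0$.

Take $b=0$. Then $y_n$ is constant until date $\tau_n$, and afterwards $\dot y_n(t)=\kappa_n\big((Ay(t-\tau_n))_n-y_n(t)\big)$. Since $y$ is bounded, its Laplace transform $Y$ exists at $\beta$, and

$$(\beta+\kappa_n)Y_n-\kappa_ne^{-\beta\tau_n}(AY)_n=y_n(0)\,\frac{\beta+\kappa_n-\kappa_ne^{-\beta\tau_n}}{\beta}.$$

The last fraction is nonzero because $|\beta+\kappa_n|>\kappa_n$. As $y(0)$ varies, the right-hand sides span $\mathbf C^N$, which contradicts singularity.

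(ii) Rewrite (4) as

$$\dot y_n(t)=-\kappa_ny_n(t)+\kappa_n\int_0^t(Ay(t-s))_n\,dG_n(s)+e_n(t),$$

where $e_n(t)=(1-G_n(t))(\kappa_ny_n(t)+b_n)$. We use the Paley–Wiener theorem for linear integrodifferential equations whose convolution kernel is a finite measure (Gripenberg *et al.*, 1990, Theorem 3.3.5). It states that if the characteristic matrix is nonsingular throughout $\operatorname{Re}\beta\ge0$, then the fundamental solution $R$ and its derivative are integrable. In particular, $R(t)\to0$.

Here the characteristic matrix is $\operatorname{diag}(\beta+\kappa_n)(I-ZA)$, with $z_n=\kappa_n(\beta+\kappa_n)^{-1}\int e^{-\beta s}dG_n(s)$. It is nonsingular because $|z_n|\le1$ and $\|A\|<1$.

Now $y=Ry(0)+R*e$. Since $1-G_n(t)\to0$, there is a $K$ such that $\sup_{[0,T]}\|y\|\le K+\frac12\sup_{[0,T]}\|y\|$ for all $T$. So $y$ is bounded, hence $e\to0$, and hence $y\to0$. ■

Part (i) can be stated directly in terms of demand. Since $\rho(|A|)<C\sqrt N$, there are positive weights $h_n$ such that

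$$\sum_{m\ne n}\Big|\frac{\partial q_n}{\partial p_m}\Big|h_m<C\sqrt N\,\Big|\frac{\partial q_n}{\partial p_n}\Big|h_n\qquad\text{for all }n.$$

An economy that tolerates all fixed lags must thus satisfy the classical dominant diagonal condition to within a factor of order $\sqrt N$.

## 4. Discussion

Iterated dominance guards against the possibility that all the influences on a player push in the same direction, so it adds their absolute values. Fixed lags cannot always arrange this for every player at once. Theorem 3 says that they can always do as well, up to a constant, as if each player's total exposure were split into $N$ equal parts with random phases.

Three limitations should be noted. First, the constant $c$ produced by the proof is extremely small, and we have not determined the best one. A bound with a modest constant and an extra logarithm appears at the end of the Appendix. Second, our conclusions for nonlinear games are local. Third, it matters that each player chooses a single number.

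To see the last point, let strategies lie in $\mathbf R^3$. Suppose that players 2 and 3 want to copy player 1, whose best reply is $\theta(Mx_2+M'x_3)$, where

$$aM+bM'=\begin{pmatrix}0&a&0\\ b&0&a\\0&-b&0\end{pmatrix}.$$

The cube of this matrix vanishes identically, and fixed lag operators commute. So for every $\theta$ and all lag distributions, unconstrained play reaches zero in finitely many periods. Yet $Me_2=e_1$ and $M'e_1=e_2$, so for $\theta\ge1$ arbitrarily small multiples of $e_1$ and $e_2$ justify one another and are never eliminated. With vector strategies, no factor depending only on the number of players restores the converse.

## Appendix: Proof of Theorem 3

We maximize a product of the $|f_j|$, a device familiar from plank problems (see Ball, 2001; Ortega-Moreno, 2024), and add a barrier that keeps the coordinates in the unit disc. The difficulty is that the maximizer might press against a small part of the barrier, where the curvature is large. We prevent this by weighting the barrier through a change of density, of the kind used with Grothendieck's inequality (see Pisier, 2012).

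Discard any coordinate on which all the $f_j$ vanish. For a set of indices, $t\{\cdot\}$ denotes the sum of the corresponding $t_j$. The letter $K$ denotes absolute constants, which may change from line to line. Expectations $\mathrm E_\zeta$ are over $\zeta$ uniform on the unit circle, and we use Jensen's formula in the form

$$\mathrm E_\zeta\log|a+\zeta b|=\log\max(|a|,|b|). \tag{5}$$

**LEMMA 8.** *There are positive numbers $\sigma_j$ and $w_k$ such that:*

(a) *$\sum_kw_k\le2$, and $w_k\ge t_j|f_{jk}|$ for all $j,k$.*

(b) *$\sum_jt_j|f_j(h)|^2/\sigma_j^2\le\sum_kw_k|h_k|^2$ for all $h\in\mathbf C^m$.*

(c) *For every $0<\eta\le1$ there is a vector $\xi$ with all $|\xi_k|\le1$ and $t\{j:|f_j(\xi)|<\eta^3\sigma_j\}\le8\eta^2$.*

*Proof.* Regard each $f_j$ as a row vector. Let $Q$ maximize $\sum_jt_j\log(f_jQf_j^*)$ over positive semidefinite Hermitian matrices with all $Q_{kk}\le1$. This set is compact and convex, and the objective is finite at the identity. Put

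$$\sigma_j^2=f_jQf_j^*>0,\qquad M=\sum_jt_jf_j^*f_j/\sigma_j^2 .$$

The first-order condition is that $\operatorname{tr}(MQ')\le\operatorname{tr}(MQ)=1$ for every feasible $Q'$. The matrix $I/2$ satisfies the constraints strictly, so there are Lagrange multipliers $\nu_k\ge0$ with

$$\operatorname{tr}(MQ')+\sum_k\nu_k(1-Q'_{kk})\le1$$

for all positive semidefinite $Q'$. Taking $Q'=0$ gives $\sum\nu_k\le1$. Taking large multiples of $hh^*$ gives (b) with $\nu$ in place of $w$. Hence $w_k=\nu_k+\sum_jt_j|f_{jk}|$ satisfies (a) and (b).

For (c), let $g$ be a circular complex Gaussian vector with covariance $Q$. Each $f_j(g)/\sigma_j$ is a standard complex Gaussian, so $\Pr(|f_j(g)|<2\eta\sigma_j)\le4\eta^2$. Let $g'_k=g_k$ when $|g_k|>\eta^{-2}$, and $g'_k=0$ otherwise. Then $\mathrm E|g'_k|^2\le\eta^4\mathrm E|g_k|^4\le2\eta^4$. By (a), (b) and Markov's inequality,

$$\mathrm E\;t\{j:|f_j(g')|>\eta\sigma_j\}\le4\eta^2 .$$

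So for some realization, $|f_j(g-g')|\ge\eta\sigma_j$ outside a set of indices of weight at most $8\eta^2$. Take $\xi=\eta^2(g-g')$. ■

On the open unit disc and polydisc, define

$$\psi(z)=(1-|z|^2)^{-21},\qquad\Psi(x)=\sum_kw_k\psi(x_k),\qquad F(x)=\sum_jt_j\log|f_j(x)|-\Psi(x).$$

The function $\psi$ is convex, and it is at most $\psi_0=(4/3)^{21}$ when $|z|\le\frac12$. The function $F$ is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at the boundary. Let $x$ be a maximizer. Then every $f_j(x)$ is nonzero and every $d_k=1-|x_k|^2$ is positive. We compare $x$ with three families of alternatives.

*Step 1: few of the $|f_j(x)|$ are small relative to $\sigma_j$.* Let $\eta\le\frac14$, take $\xi$ from Lemma 8(c), and consider the point $(1-\eta^2)x+\eta^2\zeta\xi/2$. By convexity, its value of $\Psi$ is at most $\Psi(x)+2\psi_0\eta^2$. By (5) and the maximality of $x$,

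$$\sum_jt_j\log^+\frac{\eta^2|f_j(\xi)|}{2|f_j(x)|}\le2\psi_0\eta^2-\log(1-\eta^2)\le K\eta^2 .$$

If $|f_j(x)|\le\eta^6\sigma_j$ and $|f_j(\xi)|\ge\eta^3\sigma_j$, the ratio on the left is at least $1/(2\eta)\ge2$. Together with Lemma 8(c), this gives

$$t\{j:|f_j(x)|\le u\sigma_j\}\le Ku^{1/3} \tag{6}$$

for $u=\eta^6\le4^{-6}$. For larger $u$, (6) is trivial once $K\ge16$.

*Step 2: the total curvature of the barrier at $x$ is bounded.* Let $d\le\frac12$, and suppose that $D=\{k:d_k\le d\}$ is nonempty. Write

$$w_D=\sum_{k\in D}w_k,\qquad\Psi_D=\sum_{k\in D}w_kd_k^{-21}.$$

Let $h$ agree with $x$ on $D$ and vanish elsewhere, and consider the point $x-h+\zeta h/2$. Its coordinates in $D$ have modulus at most $\frac12$. Since $\psi(x_k)\ge2^{21}\ge2\psi_0$ on $D$, the move lowers $\Psi$ by at least $\Psi_D/2$.

Put $a_j=f_j(h)/f_j(x)$. By (5), the mean change in $\log|f_j|$ is

$$\log\max\big(|1-a_j|,\tfrac12|a_j|\big)\ge\log\max\big(1-|a_j|,\tfrac13\big)\ge-2\min(1,|a_j|).$$

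Maximality of $x$ therefore gives $\Psi_D\le4\sum_jt_j\min(1,|a_j|)$. Separate the indices counted in (6) from the others, and apply the Cauchy–Schwarz inequality and Lemma 8(b):

$$\Psi_D\le Ku^{1/3}+\frac4u\sum_jt_j\frac{|f_j(h)|}{\sigma_j}\le Ku^{1/3}+\frac{4\sqrt{w_D}}{u}.$$

The choice $u=w_D^{3/8}$ yields $\Psi_D\le Kw_D^{1/8}$. But $w_D\le d^{21}\Psi_D$, so $\Psi_D^{7/8}\le Kd^{21/8}$. That is,

$$\Psi_D\le Kd^3 .$$

Grouping the coordinates according to $2^{-i-1}<d_k\le2^{-i}$, we conclude that

$$\sum_kw_kd_k^{-23}\le2^{24}+K\sum_{i\ge1}4^{i+1}8^{-i}=:H, \tag{7}$$

where $H$ is an absolute constant.

*Step 3: none of the $|f_j(x)|$ is small.* Fix $j$, and let $r=\sqrt{t_j/(72H)}$. If $d_k\ge6r$, choose $h_k$ of modulus $r$ with $f_{jk}h_k=r|f_{jk}|$. Otherwise set $h_k=0$. By Lemma 8(a) and (7),

$$\sum_{k:\,d_k<6r}|f_{jk}|\le\frac{36r^2}{t_j}\sum_kw_kd_k^{-2}\le\frac12 .$$

Hence $f_j(h)\ge r/2$.

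For $|\zeta|\le1$ and $h_k\ne0$, we have $1-|x_k+\zeta h_k|^2\ge d_k-3r\ge d_k/2$. The second derivatives of $\psi$ at these points are therefore at most $Kd_k^{-23}$ in absolute value. The linear term in Taylor's formula has mean zero over the circle, so

$$\mathrm E_\zeta\Psi(x+\zeta h)-\Psi(x)\le Kr^2H\le Kt_j .$$

By (5), the move from $x$ to $x+\zeta h$ lowers none of the $\log|f_i|$ on average. It raises $\log|f_j|$ on average by at least $\log\big(r/(2|f_j(x)|)\big)$. Maximality of $x$ gives

$$t_j\log\frac{r}{2|f_j(x)|}\le Kt_j .$$

Thus $|f_j(x)|\ge e^{-K}r/2=c\sqrt{t_j}$ for an absolute constant $c>0$. ■

*Remark.* For $N\ge3$, a shorter argument gives the explicit bound

$$\rho(|A|)\le e\sqrt{2N\log N}\;\mu(A).$$

Given $N$ functionals as in Theorem 3 on at most $N$ coordinates, let $p=2\log N$ and maximize $N^{-1}\sum_j\log|f_j(x)|-\frac12\|x\|_p^2$. Optimality along rays gives $\|x\|_p=1$. For $p\ge2$, Ball *et al.* (1994) show that

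$$\tfrac12\big(\|x+h\|_p^2+\|x-h\|_p^2\big)\le\|x\|_p^2+(p-1)\|h\|_p^2 .$$

Choose $h$ with all $|h_k|=r$ and $f_j(h)=r$, so that $\|h\|_p^2\le er^2$. The comparison in Step 3 gives $\log(r/|f_j(x)|)\le eNpr^2/2$. With $r=(eNp)^{-1/2}$, this says that $|f_j(x)|\ge1/(e\sqrt{Np})$. The proof of Corollary 4, with functionals repeated if there are fewer than $N$, completes the argument.
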